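# Reward-Robust Imitation is Minimax Optimal under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics are known, a tabular learner can imitate a deterministic expert from $N$ trajectories of length $H$ with error proportional to $H^{3/2}/N$, whereas behavior cloning pays $H^2/N$. Under function approximation this gain has been established only for specially distributed features, and the optimal rate has remained open. We settle the question for $d$-dimensional linear experts and rewards: the minimax error is $\min\{H,\,H\sqrt{d/N},\,dH^{3/2}/N\}$ up to universal constants. The upper bound needs no condition on the features and is attained in polynomial time. The lower bound holds even when the expert is optimal. Our analysis starts from the duality between concave policy objectives and adversarial rewards. It also shows that, up to logarithmic factors, the same expected error is attainable with no model of the expert at all.

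## 1 Introduction

Imitation learning asks for a policy that performs as well as an expert in a Markov Decision Process (MDP) whose reward is never observed. The simplest method, behavior cloning, fits a classifier to the demonstrated actions. Its mistakes compound along a trajectory, so its error is quadratic in the horizon $H$ (Ross and Bagnell, 2010). A learner who knows the dynamics can instead match the expert's return against an adversarially chosen reward (Abbeel and Ng, 2004; Syed and Schapire, 2007; Ho and Ermon, 2016). The error is then linear in $H$, but it decays only as $N^{-1/2}$ in the number of demonstrations.

In tabular problems the two methods can be combined into one with error proportional to $H^{3/2}/N$ (Rajaraman et al., 2020). The combination simulates the expert wherever its action is known with certainty. This is hard to carry over to large state spaces, where a classifier can be accurate without being certain of any new prediction. Rajaraman et al. (2021b) posed the problem for linear experts and linear rewards. They, and later Swamy et al. (2022), recovered the exponent $3/2$ under conditions on the distribution of the features. To our knowledge, it has remained open whether such conditions are needed and what the optimal rate is.

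We answer both questions using the duality of Husain, Ciosek and Tomioka (2021), which identifies the optimum of a concave policy objective with the value of an adversarial reward problem. Applied to imitation, it shows that the learner's expected loss depends on two things: the bias of its estimate of the expert, and the largest amount by which that estimate promises more return than any policy can collect. We build two unbiased estimates that promise little. Our contributions are:

1. A polynomial-time learner with error $O(dH^{3/2}/N)$ for arbitrary features, which extends to general policy and reward classes.
2. A matching lower bound that holds in expectation and for optimal experts.
3. A learner with expected error $\widetilde O(dH^{3/2}/N)$ against every expert, including stochastic and history-dependent ones.
4. The minimax rates when the expert and the reward have different dimensions.

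| Result (for $N\ge dH$) | Error | Restriction |
|---|---|---|
| Behavior cloning | $\widetilde O(dH^2/N)$ | none |
| Moment matching | $\widetilde O(H\sqrt{d/N})$ | none |
| Rajaraman et al. (2021b); Swamy et al. (2022) | $\widetilde O(d^{5/4}H^{3/2}/N)$ | uniform or near-uniform features |
| Rajaraman et al. (2020) | $\Omega(dH/N)$ | none |
| Rajaraman et al. (2021a) | $\Omega(H^{3/2}/N)$ | suboptimal expert, in probability |
| This paper | $\Theta(dH^{3/2}/N)$ | none |

## 2 Preliminaries

**Reinforcement Learning.** The state space $\mathcal S$ and the ordered action space $\mathcal A$ are finite. None of our error bounds depends on their sizes. The learner knows the initial distribution $\mu_0$ and the transition kernels $P_h$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and a policy assigns an action distribution to every history.

Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$, and let $\delta_\tau\in\mathbb R^{\mathcal X}$ be the indicator of the $H$ triples visited by $\tau$. The visitation measure of a policy is $\mu_\pi=\mathbb E^\pi\delta_\tau$. These measures form a polytope $\mathcal K$, and each point of $\mathcal K$ is realized by a Markov policy. For a reward $r\in\mathbb R^{\mathcal X}$, write
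$$r(\tau)=\langle r,\delta_\tau\rangle,\qquad \operatorname{RL}(r)=\max_{\mu\in\mathcal K}\langle r,\mu\rangle .$$
Throughout, $H,N\ge2$, and $c,C$ denote positive universal constants. The symbol $\asymp$ means equality up to such constants.

**Imitation with Linear Features.** The learner knows reward features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and policy features $\psi_h:\mathcal S\times\mathcal A\to\mathbb R^k$. The reward class is
$$\mathcal R=\{r:\ r_h=\langle\theta_h,\phi_h\rangle\text{ for some }\theta_h\in\mathbb R^d\text{ and }|r_h|\le1,\text{ for all }h\}.$$
An expert $\pi_E$ is *linear* if at each step $h$ it plays the first maximizer of $a\mapsto\langle\omega_h,\psi_h(s,a)\rangle$, for some $\omega_h\in\mathbb R^k$. Its visitation measure is $\mu_E$. The learner receives $N$ independent expert trajectories, returns a policy $\hat\pi$, and suffers the loss
$$\mathcal L(r)=\langle r,\mu_E-\mu_{\hat\pi}\rangle .$$

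We consider three minimax risks. Each is the risk of the best learner, in the worst case over MDPs, features and linear experts.

- $\mathfrak M_{\rm rob}$ uses $\mathbb E\sup_{r\in\mathcal R}\mathcal L(r)$, so the reward is chosen after the learner's policy.
- $\mathfrak M$ uses the usual criterion $\sup_{r\in\mathcal R}\mathbb E\mathcal L(r)$.
- $\mathfrak M_{\rm opt}$ restricts the latter supremum to rewards for which the expert is optimal.

Thus $\mathfrak M_{\rm opt}\le\mathfrak M\le\mathfrak M_{\rm rob}$.

**Legendre–Fenchel Duality.** Let $F^\star(r)=\sup_\mu(\langle r,\mu\rangle-F(\mu))$. In our setting, Theorem 1 of Husain et al. (2021) states that every concave $R:\mathbb R^{\mathcal X}\to\mathbb R$ satisfies
$$\max_{\mu\in\mathcal K}R(\mu)=\inf_r\big(\operatorname{RL}(r)+(-R)^\star(-r)\big).\tag{1}$$
They describe the worst-case reward through the potential-based rewards (Ng et al., 1999)
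$$r_V(h,s,a)=V_h(s)-\sum_{s'}P_h(s'\mid s,a)V_{h+1}(s'),\qquad V_{H+1}=0,$$
under which all policies have the same expected return.

## 3 Related Work

For tabular problems with known dynamics, Rajaraman et al. (2020) introduced Mimic-MD and proved the bounds $O(|\mathcal S|H^{3/2}/N)$ and $\Omega(|\mathcal S|H/N)$. Rajaraman et al. (2021a) showed that an error of order $H^{3/2}/N$ is unavoidable with constant probability. They also showed that optimality of the expert helps in three-state MDPs with terminal rewards. We use their reduction of imitation to value estimation, and their layout of rarely visited decision states. Xu et al. (2023) extended the tabular upper bound to dynamics learned by interaction.

The closest works are Rajaraman et al. (2021b) and Swamy et al. (2022). The first reduces the linear problem to finding a region on which a classifier is certainly correct. The second reduces it to estimating the classifier's parameters. Our learner does neither. Foster et al. (2024) give the sharp analysis of cloning for general policy classes. Joshi et al. (2026) obtain $1/N$ rates from a finite reward class in contextual bandits with an optimal demonstrator. Schlaginhaufen and Kamgarpour (2026) and Zhou et al. (2026) prove fast rates for regularized objectives.

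Several of our tools are classical. Both estimates use control variates, and the second is the advantage-sum estimator of Zinkevich et al. (2006), a relative of doubly robust evaluation (Jiang and Li, 2016). Its baseline is chosen by the minimax argument that Sandroni (2003) used for testing forecasters. Lemma 2 is the leave-one-out argument of Vapnik and Chervonenkis (1974). Lemma 4 combines offset symmetrization and chaining (Rakhlin and Sridharan, 2014) with perceptron covers (Zhang, 2002).

## 4 Reward Robust Imitation Learning

Our main result is stated in terms of
$$\rho(m)=\frac HN\min\{m,\sqrt{md}\}.$$

**Theorem 1.** *Let $H,N\ge2$ and $d,k\ge1$.*

*(a) $\mathfrak M_{\rm rob}\asymp\rho(\min\{N,Hk\})$.*

*(b) With $m=\min\{N,Hk,Hd\}$,*
$$c\,\rho(m)\le\mathfrak M_{\rm opt}\le\mathfrak M\le C\rho(m)\log^3(HN),$$
*and the logarithmic factor can be omitted when $k\le d$.*

*In particular, for $k=d$,*
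$$\mathfrak M_{\rm opt}\asymp\mathfrak M\asymp\mathfrak M_{\rm rob}\asymp\min\Big\{H,\ H\sqrt{\frac dN},\ \frac{dH^{3/2}}N\Big\}.$$

*Proof (Sketch).* Lemma 1 turns any estimate of $\mu_E$ into a policy. Theorems 2 and 3 supply the estimates, and Theorem 4 supplies the lower bounds. ∎

Given a possibly signed estimate $\tilde\mu\in\mathbb R^{\mathcal X}$, our learner maximizes over $\mathcal K$ the concave objective
$$R(\mu)=\min_{r\in\mathcal R}\langle r,\mu-\tilde\mu\rangle .$$
We call a policy realizing the maximizer the *robust policy for $\tilde\mu$*. Its loss is controlled by the adversarial reward problem
$$\Gamma(\tilde\mu)=\max_{r\in\mathcal R}\big(\langle r,\tilde\mu\rangle-\operatorname{RL}(r)\big).$$

**Lemma 1.** *For any compact convex reward class $\mathcal R$, the robust policy for $\tilde\mu$ satisfies*
$$\mathcal L(r)\le\langle r,\mu_E-\tilde\mu\rangle+\Gamma(\tilde\mu)\qquad\text{for all }r\in\mathcal R .$$

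For an unbiased estimate the first term has mean zero. The second is at most the estimation error $\sup_r\langle r,\tilde\mu-\mu_E\rangle$, and it can be much smaller, since the adversary must beat every policy and not only the expert.

**Correcting a Cloned Policy.** Let $\pi_0$ be a deterministic Markov policy. Given an expert trajectory $\tau$, construct a companion $\tau'$ by copying $\tau$ up to the first state at which its action differs from that of $\pi_0$, and simulating $\pi_0$ from there. If there is no such state, put $\tau'=\tau$. From $n$ expert trajectories form
$$\tilde\mu=\mu_{\pi_0}+\frac1n\sum_{i=1}^n\big(\delta_{\tau_i}-\delta_{\tau_i'}\big).\tag{2}$$

**Theorem 2.** *Let $\mathcal R$ be a compact convex reward class such that, for all $h$, all $m$ and all $x_1,\dots,x_m\in\mathcal S\times\mathcal A$,*
$$\mathbb E\sup_{r\in\mathcal R}\Big|\sum_{i=1}^m\epsilon_ir_h(x_i)\Big|\le\sqrt{dm},\tag{3}$$
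*where the $\epsilon_i$ are independent uniform signs. Fix any expert and any deterministic Markov $\pi_0$. Let $p$ be the probability that an expert trajectory disagrees with $\pi_0$ at some step. Then the robust policy for (2) satisfies*
$$\mathbb E\sup_{r\in\mathcal R}\mathcal L(r)\le8H\sqrt{\frac{dp}n}.$$
*The linear class of Section 2 satisfies (3).*

The learner never needs to know where $\pi_0$ is correct, because each held-out trajectory reveals its own first disagreement. Certification, by contrast, can be impossible. If the features are many points on a circle, all with the same label, then any unobserved point can be cut off by a consistent halfplane. Theorem 2 needs only classification accuracy, which is always available.

**Lemma 2.** *From $n$ trajectories of a linear expert, one can compute in polynomial time a deterministic Markov policy $\pi_0$ with $\mathbb Ep\le Hk/(n+1)$.*

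Using half of the data for Lemma 2 and half for Theorem 2 gives error $16H^{3/2}\sqrt{dk}/N$. The robust policy solves a linear program, so the whole procedure is polynomial in the description of the MDP and the features. The same argument applies beyond linear classes.

**Corollary 1.** *Suppose the expert lies in a known finite class $\Pi$ of deterministic Markov policies, and let $\mathcal R_0\subset[-1,1]^{\mathcal X}$ be a known finite reward class. Then some learner satisfies*
$$\mathbb E\max_{r\in\mathcal R_0}\mathcal L(r)\le\frac{CH\sqrt{\log(2|\Pi|)\log(2|\mathcal R_0|)}}N .$$

This improves on both the cloning rate $H\log|\Pi|/N$ and the moment matching rate $H\sqrt{\log|\mathcal R_0|/N}$ whenever $\log|\mathcal R_0|\ll\log|\Pi|\ll N$.

**Experts outside Any Model.** For very complex experts, Theorem 1(a) shows that no learner improves on the rate $N^{-1/2}$ against all rewards simultaneously. The fast rate nevertheless survives in expectation for each reward.

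**Theorem 3.** *For every MDP and all $d$-dimensional reward features, there is an estimate $\tilde\mu$ such that, for every expert policy whatsoever,*
$$\mathbb E\tilde\mu=\mu_E,\qquad\mathbb E\,\Gamma(\tilde\mu)\le\frac{CdH^{3/2}\log^3(HN)}N .$$
*By Lemma 1, its robust policy satisfies the same bound on $\sup_{r\in\mathcal R}\mathbb E\mathcal L(r)$.*

*Proof (Sketch).* We subtract from each demonstration the noise caused by the transitions. The resulting estimate is exact on every reward $r_V$. For any other reward, its fluctuation is therefore controlled by the nonnegative difference $r_V-r$, where $V$ is the optimal value function of $r$. The adversary pays for this same difference through $\operatorname{RL}(r)$. Chaining over the rewards bounds what the adversary can still gain. ∎

## 5 Hard Instances

**Theorem 4.** *For $H,N\ge2$ and $d,k\ge1$,*
$$\mathfrak M_{\rm rob}\ge c\,\rho(\min\{N,Hk\}),\qquad\mathfrak M_{\rm opt}\ge c\,\rho(\min\{N,Hk,Hd\}).$$
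*When $k=d$, the instances can be chosen with $\phi=\psi$.*

To see where the exponent $3/2$ comes from, take $k=d$ and $N\ge dH$. The first part of the episode contains about $dH$ binary decisions, each reached with probability about $1/N$. Each decision leads to a sequence of signed reward features given by a row of a Hadamard matrix. Under random reward parameters, the better action wins by about $\sqrt H$. Since the rows are orthogonal, the observed decisions say little about the unobserved ones, even though the expert is optimal. The learner therefore loses about $dH\cdot\sqrt H/N$.

## 6 Conclusion

With known dynamics, imitation under linear function approximation has minimax error of order $dH^{3/2}/N$ once $N\ge dH$. This needs no condition on the features, and optimality of the expert does not improve it. Two questions remain. For $k>d$, our bounds on $\mathfrak M$ differ by logarithmic factors. Also, the estimate of Theorem 3 comes from a game of exponential size, and we do not know how to compute it efficiently.

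## 7 Proofs of Main Results

We begin with notation and two lemmas used for Theorem 3.

Regard a trajectory as a string of $2H$ symbols. For a policy $\pi$ and a scalar or vector function $X$ of the trajectory, let $E_j^\pi X(\tau)$ be the expectation of $X$ when the first $j$ symbols of $\tau$ are kept and the rest are generated by $\pi$ and the dynamics. Put
$$\xi_j^\pi X=E_j^\pi X-E_{j-1}^\pi X,\qquad A^\pi X=\sum_{h=1}^H\xi_{2h}^\pi X .$$
Thus $A^\pi X$ collects the increments due to actions, and
$$X=\mathbb E^\pi X+A^\pi X+\sum_{h=1}^H\xi^\pi_{2h-1}X .$$
Given the history, the next state has the same law under every policy. Hence the odd increments have mean zero under every policy $\pi'$, and
$$\mathbb E^\pi X+\mathbb E^{\pi'}[A^\pi X]=\mathbb E^{\pi'}X.\tag{4}$$

We use the following inequality of Burkholder (1988). Let $q\ge2$ and $q'=q/(q-1)$. Multiplying the increments of a Hilbert space valued martingale by constants in $[0,1]$ increases its $L_q$ norm, and also its $L_{q'}$ norm, by a factor of at most $q-1$. Since $\|X-\mathbb E^\pi X\|\le2\|X\|$ in either norm, under $\pi$ we have
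$$\|A^\pi X\|_{L_q}\le2q\|X\|_{L_q},\qquad\|A^\pi X\|_{L_{q'}}\le2q\|X\|_{L_{q'}}.\tag{5}$$

**Lemma 3.** *For every policy $\pi$, every reward with $|r|\le1$ and every $q\ge2$,*
$$\operatorname{RL}(r)-\langle r,\mu_\pi\rangle\ge\frac1{2eq}\,\mathbb E^\pi|A^\pi r|-2H^2e^{-q}.$$

*Proof.* Let $V$ be the optimal value function of $r$. The Bellman equations give $0\le r_V-r\le2H$. So $G(\tau)=r_V(\tau)-r(\tau)$ lies in $[0,2H^2]$.

Rearranging the sum gives $r_V(\tau)=\operatorname{RL}(r)+\sum_h\zeta_h$, where $\zeta_h$ is $V_h(s_h)$ minus its conditional mean given the preceding symbols. Therefore
$$E_j^\pi r_V=\operatorname{RL}(r)+\sum_{h:\,2h-1\le j}\zeta_h .$$
It follows that $A^\pi r_V=0$, so $A^\pi r=-A^\pi G$. It also follows that $\Delta:=\mathbb E^\pi G=\operatorname{RL}(r)-\langle r,\mu_\pi\rangle$. By (5),
$$\mathbb E^\pi|A^\pi r|\le2q\|G\|_{L_{q'}}\le2q(2H^2)^{1/q}\Delta^{1/q'}=2eq(2H^2e^{-q})^{1/q}\Delta^{1/q'}\le2eq\,(2H^2e^{-q}+\Delta).\qquad∎$$

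**Lemma 4.** *Let $z_1,\dots,z_N$ be an adapted sequence in the Euclidean unit ball of $\mathbb R^D$, on a finite probability space. Let $\mathbb E_{n-1}$ denote conditional expectation given the past. For $0<\beta\le1$,*
$$\mathbb E\sup_{\|\theta\|\le1}\sum_{n=1}^N\Big(\langle\theta,z_n-\mathbb E_{n-1}z_n\rangle-\beta\,\mathbb E_{n-1}|\langle\theta,z_n\rangle|\Big)\le\frac{C\sqrt D\log(2N)}\beta .$$

*Proof.* *Symmetrization.* Conditionally on the whole process, draw independent $z_1',\dots,z_N'$, where $z_n'$ follows the law of $z_n$ given the past. By Jensen's inequality, the left side is at most
$$\mathbb E\sup_\theta\sum_n\big(\langle\theta,z_n-z_n'\rangle-\beta|\langle\theta,z_n'\rangle|\big).$$
Draw independent uniform signs $\epsilon_n$. Set $(v_{2n-1},v_{2n})=(z_n,z_n')$ if $\epsilon_n=1$, and use the opposite order otherwise. Given the past and the earlier copies and signs, $z_n$ and $z_n'$ are independent and identically distributed. Hence $\epsilon_n$ is uniform given $v_1,\dots,v_{2n}$ and $\epsilon_1,\dots,\epsilon_{n-1}$.

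Write $u_i=\langle\theta,v_i\rangle$ and $\chi(u)=u+\beta|u|/2$. The last sum equals
$$\sum_{n=1}^N\epsilon_n\big(\chi(u_{2n-1})-\chi(u_{2n})\big)-\frac\beta2\sum_{i=1}^{2N}|u_i|.\tag{6}$$

*Covers.* A *rule* is a sequence of functions $f_i=f_i(v_1,\dots,v_i)$. Let $w_\ell=2^{-\ell}$ for $0\le\ell\le K=\lceil\log_2(2N)\rceil$. We claim that there is a fixed set $\mathcal C_\ell$ of rules with
$$\log|\mathcal C_\ell|\le\min\{w_\ell^{-2},D\}\log(12N)$$
such that, for every $\theta$ and every sequence $v$, some rule has $|f_i-u_i|\le w_\ell$ for all $i$.

The bound involving $D$ follows from a $w_\ell$-net of the ball, of size at most $(3/w_\ell)^D$. For the other bound, start from $\hat\theta=0$ and process $i=1,\dots,2N$ in order. While $|\langle\theta-\hat\theta,v_i\rangle|>w_\ell$, add $\pm w_\ell v_i$ to $\hat\theta$, using the sign of this inner product. Then output $f_i=\langle\hat\theta,v_i\rangle$. Each update lowers $\|\theta-\hat\theta\|^2$ by at least $w_\ell^2$, so there are at most $w_\ell^{-2}$ updates. The list of their indices and signs determines a rule, and there are at most $(4N+1)^{w_\ell^{-2}}$ lists. This proves the claim.

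Now modify each rule to output zero whenever $|f_i|\le2w_\ell$. The rule $f^\ell$ selected for $\theta$ then satisfies
$$|f_i^\ell-u_i|\le3w_\ell,\qquad f_i^\ell\ne0\ \Rightarrow\ |u_i|>w_\ell .$$
We take $f^0=0$.

*Chaining.* Put $e_i^\ell=\chi(f_i^\ell)-\chi(f_i^{\ell-1})$. Since $\chi$ is $3/2$-Lipschitz, $|e_i^\ell|\le14w_\ell\mathbf 1\{|u_i|>w_\ell\}$. With $\lambda_\ell=\beta/(784w_\ell)$, this gives
$$\sum_{\ell=1}^K\lambda_\ell(e_i^\ell)^2\le\frac\beta4\sum_{\ell:\,w_\ell<|u_i|}w_\ell\le\frac\beta2|u_i| .$$
Also $\sum_i|\chi(u_i)-\chi(f_i^K)|\le9Nw_K\le5$. So (6) is at most $5+\sum_{\ell=1}^KS_\ell$, where
$$S_\ell=\sum_n\epsilon_n(e_{2n-1}^\ell-e_{2n}^\ell)-\lambda_\ell\sum_i(e_i^\ell)^2 .$$
For a fixed pair of rules, successive conditioning and $\cosh x\le e^{x^2/2}$ give $\mathbb Ee^{\lambda_\ell S_\ell}\le1$. The expected maximum of $S_\ell$ over all pairs is therefore at most $\lambda_\ell^{-1}\log(|\mathcal C_\ell||\mathcal C_{\ell-1}|)$. Summing over $\ell$ and using $\sum_\ell\min\{w_\ell^{-1},Dw_\ell\}\le4\sqrt D$ completes the proof. ∎

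### 7.1 Proof of Lemma 1

For our objective, $(-R)^\star(-r)$ equals $-\langle r,\tilde\mu\rangle$ on $\mathcal R$ and $+\infty$ elsewhere. So (1) gives $\max_{\mathcal K}R=-\Gamma(\tilde\mu)$. This instance of (1) is also the bilinear minimax theorem on $\mathcal K\times\mathcal R$. Hence $\langle r,\tilde\mu-\mu_{\hat\pi}\rangle\le\Gamma(\tilde\mu)$ for every $r\in\mathcal R$. Adding $\langle r,\mu_E-\tilde\mu\rangle$ proves the lemma. ∎

### 7.2 Proof of Theorem 2

Generate $\tau$ and $\tau'$ together, one step at a time. They share their transitions until the first disagreement and use independent transitions afterwards. In both cases, $\tau'$ takes the action of $\pi_0$ and its next state follows the corresponding kernel. So $\tau'$ is distributed as a trajectory of $\pi_0$, and (2) is unbiased.

Let $I$ be the set of indices $i$ for which $\tau_i$ disagrees with $\pi_0$, so that $\mathbb E|I|=np$. The pairs $(\tau_i,\tau_i')$ are independent and identically distributed, and $\tau_i=\tau_i'$ for $i\notin I$. By symmetrization,
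$$\mathbb E\sup_r|\langle r,\tilde\mu-\mu_E\rangle|\le\frac2n\,\mathbb E\sup_r\Big|\sum_{i\in I}\epsilon_i\big(r(\tau_i)-r(\tau_i')\big)\Big| .$$
Condition on the pairs and split the sum into $2H$ sums of the form (3). The right side is then at most
$$\frac{4H}n\,\mathbb E\sqrt{d|I|}\le4H\sqrt{\frac{dp}n}.$$
Since $\operatorname{RL}(r)\ge\langle r,\mu_E\rangle$, Lemma 1 gives $\sup_r\mathcal L(r)\le2\sup_r|\langle r,\tilde\mu-\mu_E\rangle|$. This proves the bound.

For the linear class, the vectors $(r_h(x_i))_{i\le m}$ have Euclidean norm at most $\sqrt m$ and lie in a subspace of dimension at most $d$. The projection of $(\epsilon_i)$ onto this subspace has expected squared norm at most $d$. The Cauchy–Schwarz inequality gives (3). ∎

### 7.3 Proof of Lemma 2

Fix $h$, and let $(s_i,a_i)$ be the pair at step $h$ of the $i$-th trajectory. Let $\omega$ be the vector of least Euclidean norm satisfying
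$$\langle\omega,\psi_h(s_i,a_i)-\psi_h(s_i,a)\rangle\ge\mathbf 1\{a<a_i\}\qquad\text{for all }i\text{ and }a.$$
A large multiple of the expert's parameter is feasible, and this convex quadratic program is solvable in polynomial time. At step $h$, let $\pi_0$ play the first maximizer of $\langle\omega,\psi_h(s,\cdot)\rangle$. It reproduces every training action.

Now run this procedure on $n+1$ samples. By the optimality conditions, $\omega$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, at most $k$ normals suffice, and they come from at most $k$ samples. Deleting any other sample preserves the optimality conditions. It therefore leaves $\omega$ unchanged, and the deleted sample is predicted correctly.

By exchangeability, the rule trained on $n$ samples errs on a fresh sample with probability at most $k/(n+1)$. A union bound over $h$ finishes the proof. ∎

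### 7.4 Proof of Corollary 1

Choose $\pi_0\in\Pi$ consistent with the first $n_1=\lfloor N/2\rfloor$ trajectories. A union bound gives $\Pr(p>t)\le|\Pi|e^{-n_1t}$, so $\mathbb Ep\le(1+\log|\Pi|)/n_1$. By the maximal inequality for finitely many Rademacher sums, the convex hull of $\mathcal R_0$ satisfies (3) with $d=2\log(2|\mathcal R_0|)$. Apply Theorem 2 to the remaining trajectories and use Jensen's inequality. ∎

### 7.5 Proof of Theorem 3

A *forecaster* $F$ chooses a policy $\pi_n$ as a function of $\tau_1,\dots,\tau_{n-1}$, for each $n\le N$. Writing $\delta$ for the map $\tau\mapsto\delta_\tau$, define
$$\tilde\mu_F=\frac1N\sum_{n=1}^N\big(\mu_{\pi_n}+(A^{\pi_n}\delta)(\tau_n)\big).$$
By (4), applied conditionally on the earlier trajectories, $\tilde\mu_F$ is unbiased for every forecaster and every expert.

**Step 1: data generated by the forecaster.** Suppose first that each $\tau_n$ is drawn from $\pi_n$ itself.

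We begin by normalizing the features. Restrict $\phi_h$ to its span. By Kiefer and Wolfowitz (1960), there is a distribution $\nu_h$ on $\mathcal S\times\mathcal A$ such that $\Sigma_h=\mathbb E_{\nu_h}\phi_h\phi_h^\top$ satisfies $\phi_h^\top\Sigma_h^{-1}\phi_h\le d$ everywhere. Every $r\in\mathcal R$ has $\|\Sigma_h^{1/2}\theta_h\|^2=\mathbb E_{\nu_h}r_h^2\le1$. Stack the vectors $\Sigma_h^{1/2}\theta_h/\sqrt H$ into $\theta$, and the vectors $\sqrt H\,\Sigma_h^{-1/2}\phi_h(s_h,a_h)$ into $\Phi(\tau)$. Then, in dimension at most $Hd$,
$$r(\tau)=\langle\theta,\Phi(\tau)\rangle,\qquad\|\theta\|\le1,\qquad\|\Phi(\tau)\|\le H\sqrt d .$$

Set
$$Z_n=(A^{\pi_n}\Phi)(\tau_n),\qquad q=2+\log(HN),\qquad\beta=\frac1{2eq}.$$
Then $\mathbb E_{n-1}Z_n=0$, and
$$N\big(\langle r,\tilde\mu_F\rangle-\operatorname{RL}(r)\big)=\sum_n\Big(\langle\theta,Z_n\rangle-\big(\operatorname{RL}(r)-\langle r,\mu_{\pi_n}\rangle\big)\Big).$$
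Lemma 3 and $e^{-q}\le1/(HN)$ now give
$$N\,\Gamma(\tilde\mu_F)\le2H+\sup_{\|\theta\|\le1}\sum_n\big(\langle\theta,Z_n\rangle-\beta\,\mathbb E_{n-1}|\langle\theta,Z_n\rangle|\big).\tag{7}$$

To apply Lemma 4 we truncate. Let $\Lambda=2eqH\sqrt d$, and put
$$Y_n=Z_n\mathbf 1\{\|Z_n\|>\Lambda\},\qquad z_n=(Z_n-Y_n)/\Lambda .$$
By (5), $\mathbb E_{n-1}\|Z_n\|^q\le(\Lambda/e)^q$, and so $\mathbb E_{n-1}\|Y_n\|\le\Lambda e^{-q}\le\Lambda/N$. Moreover,
$$Z_n=\Lambda(z_n-\mathbb E_{n-1}z_n)+(Y_n-\mathbb E_{n-1}Y_n),\qquad|\langle\theta,Z_n\rangle|\ge\Lambda|\langle\theta,z_n\rangle| .$$
Substituting into (7) and applying Lemma 4 yields
$$\mathbb E\,\Gamma(\tilde\mu_F)\le\frac1N\Big(2H+2\Lambda+\frac{C\Lambda\sqrt{Hd}\log(2N)}\beta\Big)\le\frac{C'dH^{3/2}\log^3(HN)}N=:\varepsilon,\tag{8}$$
where $C'$ is universal.

**Step 2: data generated by an arbitrary expert.** Consider a zero-sum game. The minimizer picks a forecaster $F$. The maximizer picks a forecaster $F'$ all of whose policies are deterministic, and there are finitely many of these. The payoff is $\mathbb E\,\Gamma(\tilde\mu_F)$ when the data are generated by $F'$.

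A forecaster sees the entire past. By Kuhn's theorem (1953), the laws of the data generated by forecasters are therefore exactly the mixtures of those generated by deterministic forecasters. Given any mixed strategy of the maximizer, the minimizer can thus pick a forecaster generating the same law, and (8) bounds the payoff by $\varepsilon$.

The maximizer has finitely many pure strategies, so the minimax theorem applies. It provides finitely many forecasters $F_i$ and probability weights $\gamma_i$ such that
$$\sum_i\gamma_i\,\mathbb E\,\Gamma(\tilde\mu_{F_i})\le2\varepsilon$$
against every $F'$. The same then holds against every mixture, and in particular for independent trajectories of any expert.

Take $\tilde\mu=\sum_i\gamma_i\tilde\mu_{F_i}$. It is unbiased, and $\mathbb E\,\Gamma(\tilde\mu)\le2\varepsilon$ because $\Gamma$ is convex. ∎

### 7.6 Proof of Theorem 4

We use the fact that a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/3}$. This follows from Hölder's inequality, since its second moment is $n$ and its fourth is at most $3n^2$.

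**The MDP.** Let $T$ be the largest power of two not exceeding $H/2$. Let $m$ be the argument of $\rho$ in the bound being proved, and let $m'$ be the same minimum with $T$ in place of $H$. Then $m/4\le m'\le m$. Put $g=\min\{d,m'\}$, let $b$ be the largest power of two not exceeding $m'/g$, and define
$$M=gb,\qquad\alpha=\frac1{24N},\qquad\kappa=\alpha T\sqrt{Mg}.$$
Since $m'/2<M\le m'$, we have $\kappa\ge\rho(m)/600$.

The actions are $\pm1$. There are a waiting state and $M$ decision states $(j,l)\in[g]\times[b]$. Assign each decision state to a step in $[T]$, with at most $k$ per step. This is possible because $M\le Tk$. Choose the initial distribution and the transitions from the waiting state, independently of the action, so that each decision state is reached with probability $\alpha$, and only at its assigned step. This is possible because $M\alpha\le1$. Action $a$ at $(j,l)$ leads to an absorbing state $(j,l,a)$.

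The $i$-th decision state of a step has policy feature $a\,\mathbf e_i$ for action $a$, where $\mathbf e_i$ is a standard basis vector. All other policy features vanish. Every assignment $\sigma\in\{\pm1\}^M$ of actions to decision states is thus realized by a linear expert, which plays the first action everywhere else.

At step $T+t$, for $t\in[T]$, the state $(j,l,a)$ has reward feature $a\,c_{lt}\,\mathbf e_j$ under both actions, with signs $c_{lt}$ chosen below. All other reward features vanish. The two kinds of features occupy different steps, so when $k=d$ their sum can serve as both $\phi$ and $\psi$.

Let $y_{jl}\in[-1,1]$ be the mean action of the learner's policy, given that it reaches $(j,l)$. Let $\mathcal D$ denote the data together with the learner's random seed.

**The robust risk.** Take $c_{lt}=1$ and draw $\sigma$ uniformly. Maximizing over reward parameters that are constant in $t$ gives
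$$\sup_r\mathcal L(r)\ge\alpha T\sum_{j=1}^g\Big|\sum_{l=1}^b(\sigma_{jl}-y_{jl})\Big| .$$
Let $U_j$ count the states $(j,l)$ absent from the data, so that $\mathbb EU_j\ge b(1-N\alpha)=23b/24$. Given $\mathcal D$, their signs are independent and uniform. Shifting a symmetric random variable cannot decrease its expected absolute value. So the $j$-th absolute value has expectation at least
$$\mathbb E\sqrt{U_j/3}\ge\frac{\mathbb EU_j}{\sqrt{3b}}\ge\frac{\sqrt b}2 .$$
The risk is therefore at least $\alpha Tg\sqrt b/2=\kappa/2$.

**Optimal experts.** Now $m'\le Td$, so $b\le T$, and hence $b$ divides $T$. Let $W$ be a $b\times b$ Hadamard matrix, so that $W^\top W=bI$. Set $c_{lt}=W_{l,\lceil tb/T\rceil}$.

Draw $\vartheta\in\{\pm1\}^{g\times b}$ uniformly, with rows $\vartheta_j$. Let the $j$-th coordinate of the reward parameter at step $T+t$ be $\vartheta_{j,\lceil tb/T\rceil}$, and let all other coordinates be zero. The return following action $a$ at $(j,l)$ is then $a(T/b)(W\vartheta_j)_l$. The expert plays the sign of $(W\vartheta_j)_l$, choosing $+1$ at zero, and is therefore optimal. Averaged over $\vartheta$, its return is
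$$\frac{\alpha T}b\sum_{j,l}\mathbb E|(W\vartheta_j)_l|\ge\frac{\alpha T}b\,M\sqrt{\frac b3}=\frac\kappa{\sqrt3}.$$

Put $\bar\vartheta=\mathbb E[\vartheta\mid\mathcal D]$. By the Cauchy–Schwarz inequality and orthogonality, the learner's average return is
$$\frac{\alpha T}b\,\mathbb E\sum_{j,l}y_{jl}(W\bar\vartheta_j)_l\le\frac{\alpha T}b\sqrt{Mb\,\mathbb E\|\bar\vartheta\|^2}=\kappa\sqrt{\frac{\mathbb E\|\bar\vartheta\|^2}M},$$
where $\|\bar\vartheta\|^2$ is the sum of the squared entries.

The decision states reached by the demonstrations are independent of $\vartheta$. Given these states, each demonstration that reaches one reveals at most one bit. Hence the mutual information satisfies $I(\vartheta;\mathcal D)\le NM\alpha\log2$. By Pinsker's inequality and the independence of the coordinates of $\vartheta$,
$$\mathbb E\|\bar\vartheta\|^2\le2\sum_{j,l}I(\vartheta_{jl};\mathcal D)\le2I(\vartheta;\mathcal D)\le\frac{M\log2}{12}\le\frac M{16}.$$
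The average loss is thus at least $(1/\sqrt3-1/4)\kappa\ge0.3\kappa$, and some $\vartheta$ attains at least this expected loss. ∎

In the last construction the loss always lies in $[0,2\kappa]$. For that $\vartheta$ it is therefore at least $\kappa/10$ with probability at least $1/10$, so the lower bound also holds with constant probability.

### 7.7 Proof of Theorem 1

The lower bounds are Theorem 4.

For the upper bound in (a), let $m=\min\{N,Hk\}$. Apply Lemma 2 to the first $\lfloor N/2\rfloor$ trajectories, which gives $\mathbb Ep\le2m/N$. By the coupling of Section 7.2, returning $\pi_0$ itself has robust risk at most $2H\,\mathbb Ep\le4Hm/N$. Applying Theorem 2 to the other $\lceil N/2\rceil$ trajectories, and then Jensen's inequality, gives robust risk at most $16H\sqrt{dm}/N$. The learner knows which bound is smaller, so $\mathfrak M_{\rm rob}\le16\rho(m)$.

For (b), suppose first that $\min\{N,Hk\}\le Hd$, which includes the case $k\le d$. Then (a) gives the upper bound with no logarithmic factor. Otherwise $m=Hd$ and $\rho(m)=dH^{3/2}/N$, and the bound follows from Theorem 3. ∎
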